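# Semi-Discrete Optimal Transport from a Gaussian in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic solvers for semi-discrete Optimal Transport (OT) use on the order of $M$ source samples or more, where $M$ is the number of target points, and they compare every sample with every target. Their running time is thus at least quadratic in $M$, whatever the step sizes and the regularization schedule. We break this barrier for the Gaussian source used in generative modeling, in every dimension $d$ and for arbitrary target points and weights. Our algorithm, SAND (Sumset ANnealed Descent), returns a Laguerre partition whose cell masses are within $\delta$ of the prescribed weights in $\ell_1$. For fixed $\delta$, it runs in time $dM^{1.001}+M^{1.843}$, up to a polylogarithmic factor in the aspect ratio of the targets. The exponent drops to $1.686$ when this ratio is $M^{o(1)}$. The same method solves entropic OT at every regularization level. SAND replaces independent samples by the pairwise sums of two small sets of Gaussian vectors, on which entropic $c$-transforms become matrix products. A decreasing regularization keeps the entries of these matrices short.

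## 1 Introduction

Semi-discrete OT transports a continuous measure $\mu$ onto a measure $\nu$ with $M$ atoms. In several of its main applications the source is fixed and known. It is a Gaussian in generative modeling, where $\nu$ is the training set [6, 7], and it is uniform on a ball for Monge–Kantorovich quantiles [8]. Samples are then cheap to produce. The expensive step is to compare each of them with the $M$ targets, and in generative modeling both $M$ and the dimension are large. We ask whether entropic regularization can reduce this work by a power of $M$.

**Related works.** Newton and combinatorial solvers [9, 10] work with an explicit Laguerre diagram, which restricts them to low dimension. In high dimension, one runs stochastic gradient descent on the semi-dual [3, 4, 5, 7]. Our starting point is the DRAG algorithm of Genans, Godichon-Baggioni, Vialard and Wintenberger [1], which lowers the regularization along the iterations in order to accelerate the computation of unregularized OT. It reaches a squared error $\mathcal O(1/t)$ on the potential in $\mathcal O(dtM)$ operations. The same authors obtain this rate without regularization in [2], and prove it minimax optimal. All these stochastic solvers spend $\Theta(dM)$ operations per sample, so Proposition 1 below makes them quadratic in $M$. Decreasing regularization also has a long history for the Sinkhorn algorithm [14, 15, 16], where it serves to reduce the number of iterations.

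For two discrete measures with $n$ points in high dimension, a $(1+\eta)$-approximation of the $W_1$ cost can be computed in time $n^{2-\tilde\Omega(\eta^{1/3})}$ [12], improving on [11]. This exponent tends to $2$ as the accuracy improves. For the underlying closest pair problem, this is unavoidable under the Strong Exponential Time Hypothesis [13]. To our knowledge, no solver with an exponent below $2$ was known for the cell masses of high-dimensional semi-discrete OT, even at constant accuracy.

Several of our tools have precedents. Averaging over all combinations of a few independent draws is the idea of product-form and tensor Monte Carlo [17, 18]. Our point sets are sparse superposition codebooks [19], and Lemma 1 is a soft-covering statement in the sense of [20]. Computing maxima through products of exponentiated matrices goes back to [21, 22], and fast matrix multiplication was applied to similarity search in [23]. Our random partitions are the hash functions of [24].

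**Contributions.** We prove that semi-discrete OT from a Gaussian, with or without regularization, can be solved in truly subquadratic time in any dimension (Theorems 1 and 2). The exponent of $M$ does not depend on the accuracy. The proof has three main steps.

1. The pairwise sums of two sets of about $\sqrt M$ Gaussian vectors measure the cells of any fixed partition into $M$ parts nearly as well as independent samples do (Lemma 1).
2. At a Gaussian point, the nearly optimal targets are close to each other, with a dimension-free bound (Lemma 2).
3. One can therefore lower the regularization and shrink the set of competing targets together. This assigns a target to all the sums at once, through matrix products with short entries (Proposition 2).

Guarantees on the cost and the map follow (Theorem 3).

**Notations.** We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, $a\vee b=\max\{a,b\}$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. For $C\subset[M]$, $\operatorname{diam}(C)=\max_{i,j\in C}\|y_i-y_j\|$. The notation $\tilde{\mathcal O}$ hides powers of the logarithms of $M$, of the inverse accuracies, and of the quantities $\kappa$, $2+R/\varepsilon$ and $\Phi$ introduced below.

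## 2 Behind the Quadratic Time of Stochastic Solvers

### 2.1 Background on semi-discrete (Entropic) Optimal Transport

Let $\nu=\sum_{j=1}^M w_j\delta_{y_j}$, with $M\ge2$ distinct points and positive weights, and let the cost be $\frac12\|x-y\|^2$. For $\mathbf g\in\mathbb R^M$, the *score* of $j$ at $x$ is $s_j(x,\mathbf g)=g_j+\langle x,y_j\rangle$. The semi-dual with regularization, or *temperature*, $\varepsilon>0$ is the convex function

$$H_\varepsilon(\mathbf g)=\int\varepsilon\ln\sum_{j=1}^M e^{s_j(x,\mathbf g)/\varepsilon}\,d\mu(x)-\langle \mathbf w,\mathbf g\rangle .$$

For $\varepsilon=0$, the integrand is $\max_j s_j(x,\mathbf g)$. Up to a constant, this is the objective of [1] evaluated at $g_j+\frac12\|y_j\|^2-\varepsilon\ln w_j$.

The *Gibbs law on $C\subset[M]$ at temperature $\varepsilon$* gives $j\in C$ a probability proportional to $e^{s_j(x,\mathbf g)/\varepsilon}$. For every $k>0$, a draw $j$ from this law satisfies

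$$\mathbb P\Big(s_j<\max_{i\in C}s_i-k\varepsilon\Big)\le Me^{-k}. \tag{1}$$

Let $\chi^\varepsilon(x,\mathbf g)$ be the Gibbs law on $[M]$, and let $\mathbf m_\varepsilon(\mathbf g)=\int\chi^\varepsilon(x,\mathbf g)\,d\mu(x)$. Let $\mathbf m_0(\mathbf g)$ be the vector of $\mu$-masses of the Laguerre cells $\mathbb L_j(\mathbf g)=\{x: s_j=\max_i s_i\}$. Then $\nabla H_\varepsilon=\mathbf m_\varepsilon-\mathbf w$.

Every $\mathbf g$ solves the problem exactly for the target weights $\mathbf m_\varepsilon(\mathbf g)$. In particular, the map $T_{\mathbf g}$ that sends $\mathbb L_j(\mathbf g)$ to $y_j$ is the Brenier map onto the weights $\mathbf m_0(\mathbf g)$. As in [7], we measure convergence on the marginal, and we look for $\mathbf g$ with

$$\|\mathbf m_\varepsilon(\mathbf g)-\mathbf w\|_1\le\delta .$$

### 2.2 The number of source points cannot be reduced

**Proposition 1** (Proof in Appendix A.6). *Let $d=1$, let $M$ be a multiple of $8$, and let $\mathbf w$ be uniform. Suppose that an algorithm accesses $\mu$ only through at most $M/16$ samples or density evaluations, and returns $\hat{\mathbf g}$. Then $\mathbb E\|\mathbf m_0(\hat{\mathbf g})-\mathbf w\|_1\ge1/32$ for some probability measure $\mu\le\frac32\gamma$.*

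On this class of sources, a solver that scans the targets once per source point takes time $\Omega(M^2)$. A faster solver has to share work between source points.

## 3 SAND: Sumset ANnealed Descent

### 3.1 The setting

**Assumption 1.** *The source has a density $\varphi\le\kappa$ with respect to $\gamma$, which can be evaluated in $\mathcal O(d)$ operations. We are given $\kappa$ and bounds $0<\Delta\le\|y_i-y_j\|\le R$ for $i\ne j$. We write $\Phi=R/\Delta$.*

The main case is $\mu=\gamma$, with $\kappa=1$. Any nondegenerate Gaussian reduces to it after a linear transformation of the targets and a shift of $\mathbf g$. The uniform measure on a ball, rescaled to radius $\sqrt d$, satisfies the assumption with $\kappa=\Gamma(\frac d2+1)(2e/d)^{d/2}\le3\sqrt d$.

Elementary operations on reals and scalar random draws have unit cost, and drawing from an explicit list of weights costs the size of the list. The long integers in our matrix products are charged by their bit length.

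We fix $\omega\in[2,3)$ such that two $N\times N$ matrices of $\beta$-bit integers can be multiplied in time $N^\omega\beta\operatorname{polylog}(N\beta)$. Any number above the exponent of matrix multiplication has this property, and our numerical exponents use $\omega=2.3715$ [27]. The preprint [28] allows any $\omega>9/4$. Strassen's algorithm already gives subquadratic bounds.

### 3.2 SAND: a solver that shares work between samples

The outer loop is a sign gradient descent with $\varepsilon$-scaling. It uses $\tilde{\mathcal O}(\delta^{-2})$ gradient estimates.

> **Algorithm 1: SAND**
>
> **Parameters:** $\varepsilon>0$ and $\delta\in(0,1)$.
>
> Set $S=1\vee\lceil\log_2(4\kappa R\sqrt{\ln M}/(\delta\varepsilon))\rceil$, $\zeta=\delta/(8S)$, $\tau=2^S\varepsilon$ and $g_j=\tau\ln w_j$.
>
> **For** $i=0,\dots,S-1$, replace $\tau$ by $\tau/2$, then repeat at most $1+\lfloor\zeta^{-2}\ln M\rfloor$ times:
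>
> 1. Compute an estimate $\hat{\mathbf m}$ of $\mathbf m_\tau(\mathbf g)$ with $\ell_1$ accuracy $\zeta$.
> 2. If $\|\hat{\mathbf m}-\mathbf w\|_1\le\delta/2+(4i+3)\zeta$, end stage $i$.
> 3. Otherwise, set $\mathbf g\leftarrow\mathbf g-\zeta\tau\operatorname{sign}(\hat{\mathbf m}-\mathbf w)$.
>
> **Return** $\mathbf g$.

The difficulty is Step 1. We describe it for a generic temperature, again denoted by $\varepsilon$, and an accuracy parameter $p\in(0,1)$.

**Sumsets.** Let $r$ be even. Draw independent vectors $G_{t,i}\sim\gamma$ for $t\in[r]$ and $i\in[D]$. The *$(r,D)$-sumset* consists of the $D^r$ points

$$x_z=\frac1{\sqrt r}\sum_{t=1}^rG_{t,z_t},\qquad z\in[D]^r ,$$

each of which has law $\gamma$. Splitting $z=(a,b)$ into two halves gives $x_z=A_a+B_b$, where $A_a$ and $B_b$ are independent with law $\mathcal N(0,I_d/2)$. For every $C\subset[M]$,

$$\sum_{j\in C}e^{s_j(A_a+B_b,\mathbf g)/\varepsilon}=\sum_{j\in C}e^{\langle A_a,y_j\rangle/\varepsilon}\;e^{(g_j+\langle B_b,y_j\rangle)/\varepsilon}. \tag{2}$$

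One matrix product thus gives the entropic $c$-transform at all points of the sumset.

**Decreasing regularization.** The entries in (2) have about $R/\varepsilon$ bits, which cancels the gain of fast multiplication when $\varepsilon$ is small. After centering the targets in $C$, however, only $\operatorname{diam}(C)/\varepsilon$ matters. We therefore shrink $C$ while lowering the temperature.

Consider at most $N\le\sqrt M$ vectors $A_a$ and at most $N$ vectors $B_b$. Set

$$L=\Big\lceil\log_2\Big(2+\frac R\varepsilon\Big)\Big\rceil,\quad u=\frac p{32L},\quad k=\Big\lceil\log_2\frac{M^2}u\Big\rceil,\quad K=N^{\frac{3-\omega}2},\quad Q=\frac{101Kk^{5/2}}{u^2},$$

and define the radii and temperatures

$$\rho_\ell=2^{-\ell}R,\qquad \varepsilon_\ell=\varepsilon\vee(\rho_\ell/Q),\qquad 0\le\ell\le L.$$

Let $\mathcal P_0=\{[M]\}$ and $W_0=R$. For $\ell\ge1$, let $W_\ell=k\rho_\ell/u$. Draw fresh independent $\theta_1,\dots,\theta_k\sim\gamma$ and $\xi_1,\dots,\xi_k$ uniform on $[0,1]$. The partition $\mathcal P_\ell$ groups the indices $j$ that have the same key

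$$\big(\lfloor\langle\theta_t,y_j-y_1\rangle/W_\ell+\xi_t\rfloor\big)_{t\le k}.$$

Its parts are called *buckets*. A bucket is *heavy* if it has at least $M/K$ elements, and *light* otherwise.

> **Algorithm 2: Annealed labelling**
>
> For each pair $(a,b)$, let $x=A_a+B_b$ and $C_0=[M]$. **For** $\ell=0,1,\dots$:
>
> 1. If $C_\ell$ is light, scan it to draw $J_{ab}$ from the Gibbs law on $C_\ell$ at temperature $\varepsilon$, and stop.
> 2. Otherwise, draw $j_\ell$ from the Gibbs law on $C_\ell$ at temperature $\varepsilon_\ell$.
> 3. If $\varepsilon_\ell=\varepsilon$, set $J_{ab}=j_\ell$ and stop. If not, let $C_{\ell+1}$ be the bucket of $\mathcal P_{\ell+1}$ that contains $j_\ell$.

The procedure stops by level $L$, since $\varepsilon_L=\varepsilon$. Step 2 is carried out for all pairs together, through a rounded version of (2) given in Appendix A.4. We also allow $Q=\infty$, in which case only level $0$ is used, and we pick whichever choice has the smaller time bound.

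**The gradient estimate.** Given $n$ labelled points $(x,J_x)$, we return

$$\hat m_j=\frac1n\sum_x\varphi(x)\mathbf 1\{J_x=j\}. \tag{3}$$

The points come from one of two designs.

- **Design (a)** is a single $(r,D)$-sumset with $D=\lceil M^{(r+1)/r^2}(4r/p)^{r+1}\rceil$. Its array of pairs $(a,b)$ is cut into tiles of side at most $N=\lfloor\sqrt M\rfloor$, and Algorithm 2 is run on each tile.
- **Design (b)** consists of $\lceil(22/p)^2M^{1/3}\rceil$ independent $(2,D)$-sumsets, with $N=D=\lfloor M^{1/3}\rfloor$.

### 3.3 Key properties of the Gaussian measure for the design of SAND

**Sumsets measure small cells.** The points of a sumset are strongly correlated, and a typical cell has mass only $1/M$. Hypercontractivity controls the effect of these correlations.

**Lemma 1** (Proof in Appendix A.7). *Let $f_1,\dots,f_M:\mathbb R^d\to[0,1]$ be measurable with $\sum_jf_j\le1$. Let $q\in(1,2]$ and $q_i=1+(q-1)i/r$. Then an $(r,D)$-sumset satisfies*

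$$\sum_{j=1}^M\bigg(\mathbb E\Big|D^{-r}\sum_zf_j(x_z)-\int f_j\,d\gamma\Big|^q\bigg)^{1/q}\le\sum_{i=1}^r\binom ri\big(4D^{\frac1q-1}\big)^iM^{1-\frac1{q_i}} .$$

The bound involves neither the dimension nor the shape of the cells. Taking $q$ close to $1$ shows that $M^{1+\eta}$ points suffice, for any $\eta>0$.

**Nearly optimal targets are close to each other.** We call $j\in C$ a *$\tau$-maximizer in $C$* if $s_j\ge\max_{i\in C}s_i-\tau$.

**Lemma 2** (Proof in Appendix A.8). *Let $X\sim\gamma$, $C\subset[M]$, $\mathbf g\in\mathbb R^M$ and $\tau,\rho>0$. The probability that there are two $\tau$-maximizers $i,j$ in $C$ at $X$ with $\|y_i-y_j\|\ge\rho$ is at most*

$$\frac{4\pi\,\tau\operatorname{diam}(C)\sqrt{2\ln M}}{\rho^2}.$$

This is a dimension-free Gaussian relative of the bounds on near-singular sets of convex functions in [25]. It shows that a draw at one temperature locates the draws at all lower temperatures.

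### 3.4 Running time of SAND

Algorithm 2 applies Lemma 2 to as many as $K$ heavy buckets per level, which costs a factor $K$ in bit length. Scanning a light bucket costs $M/K$ per point. Our value of $K$ balances the two.

**Proposition 2** (Proof in Appendix A.4). *Suppose that, for each $(a,b)$, the vectors $A_a$ and $B_b$ are independent with law $\mathcal N(0,I_d/2)$. Given the vectors and the partitions, the labels $J_{ab}$ of Algorithm 2 are independent, and their conditional laws $\pi_{ab}$ satisfy*

$$\mathbb E\|\pi_{ab}-\chi^\varepsilon(A_a+B_b,\mathbf g)\|_1\le p .$$

*Once the inner products $\langle A_a,y_j\rangle$ and $\langle B_b,y_j\rangle$ are known, the running time is*

$$\tilde{\mathcal O}\Big(dM+\min\big\{p^{-3}MN^{\frac{1+\omega}2},\ (1+R/\varepsilon)MN^{\omega-1}\big\}\Big).$$

Labelling the $N^2$ points one at a time would cost $MN^2$. Together with Lemma 1, Proposition 2 gives a subquadratic gradient estimate.

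**Proposition 3** (Proof in Appendix A.5). *Under Assumption 1, both designs give $\mathbb E\|\hat{\mathbf m}-\mathbf m_\varepsilon(\mathbf g)\|_1\le4\kappa p$. For fixed $r$, their running times are*

$$\text{(a)}\quad\tilde{\mathcal O}\Big(p^{-r(r+1)-3}M^{2/r}\Big[dM+\min\big\{M^{\frac{5+\omega}4},\,(1+R/\varepsilon)M^{\frac{1+\omega}2}\big\}\Big]\Big),$$

$$\text{(b)}\quad\tilde{\mathcal O}\Big(p^{-2}\Big[dM^{5/3}+\min\big\{p^{-3}M^{\frac{9+\omega}6},\,(1+R/\varepsilon)M^{1+\frac\omega3}\big\}\Big]\Big).$$

We can now state the main results. Design (a) gives the better exponent of $M$, and design (b) gives the better dependence on $\delta$.

**Theorem 1** (Entropic OT, proof in Appendix A.1). *Under Assumption 1, for all $\varepsilon>0$ and $\delta\in(0,1)$, SAND returns $\mathbf g$ such that $\|\mathbf m_\varepsilon(\mathbf g)-\mathbf w\|_1\le\delta$ with probability at least $1-\delta$. For any fixed $\eta\in(0,1)$, design (a) with $r=2\lceil1/\eta\rceil$ takes time*

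$$\tilde{\mathcal O}\Big((\kappa/\delta)^{\mathcal O(\eta^{-2})}M^{\eta}\Big[dM+\min\big\{M^{\frac{5+\omega}4},\,(1+R/\varepsilon)M^{\frac{1+\omega}2}\big\}\Big]\Big),$$

*where the hidden constants and powers of logarithms depend only on $\eta$ and $\omega$. Design (b) takes time*

$$\tilde{\mathcal O}\Big(\kappa^2\delta^{-4}\Big[dM^{5/3}+\min\big\{\kappa^3\delta^{-3}M^{\frac{9+\omega}6},\,(1+R/\varepsilon)M^{1+\frac\omega3}\big\}\Big]\Big).$$

With the first term of each minimum, the dependence on $\varepsilon$ is only polylogarithmic. The regularization can then be removed at almost no cost.

**Theorem 2** (Unregularized OT, proof in Appendix A.2). *Under Assumption 1, let $\delta\in(0,1)$, and run SAND with accuracy $\delta/2$ and*

$$\varepsilon=\frac{\delta\Delta^2}{143\,\kappa R\ln^{3/2}(8M/\delta)} .$$

*With probability at least $1-\delta$, its output satisfies*

$$\sum_{j=1}^M\big|\mu(\mathbb L_j(\mathbf g))-w_j\big|\le\delta .$$

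*For any fixed $\eta\in(0,1)$, the running time with design (a) is*

$$\tilde{\mathcal O}\Big((\kappa/\delta)^{\mathcal O(\eta^{-2})}M^{\eta}\Big[dM+\min\big\{M^{\frac{5+\omega}4},\,\Phi^2M^{\frac{1+\omega}2}\big\}\Big]\Big).$$

*With design (b), it is $\tilde{\mathcal O}\big(\kappa^2\delta^{-4}dM^{5/3}+\kappa^5\delta^{-7}M^{(9+\omega)/6}\big)$.*

Numerically, $\frac{5+\omega}4<1.843$, $\frac{1+\omega}2<1.686$, $\frac{9+\omega}6<1.896$ and $1+\frac\omega3<1.791$. These bounds involve neither the smallest weight nor a strong convexity constant.

## 4 Optimal Transport cost and map estimation with SAND

Let $\mathbf g^*$ minimize $H_0$, so that $\mathbf m_0(\mathbf g^*)=\mathbf w$ and $T_{\mu,\nu}=T_{\mathbf g^*}$. Stability of Brenier maps with respect to the target is well studied; see for instance [26]. We need a version that is free of the dimension, and Lemma 2 provides one.

**Theorem 3** (Proof in Appendix A.3). *Under Assumption 1, suppose that $\|\mathbf m_0(\mathbf g)-\mathbf w\|_1\le\delta<1$, and set $\lambda=\sqrt{2\ln(2\kappa M^2/\delta)}$. Then*

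$$\|T_{\mathbf g}-T_{\mu,\nu}\|^2_{L^2(\mu)}\le17R^2\lambda\sqrt{\kappa\delta}.$$

*Moreover, the clipped potential $g'_j=g_j\vee(\max_ig_i-R\lambda)$ satisfies*

$$H_0(\mathbf g')-H_0(\mathbf g^*)\le\delta R\Big(\lambda+\sqrt{2\ln(\kappa/\min_jw_j)}\Big).$$

For a Gaussian source and uniform weights, any fixed accuracy on the map and on the semi-dual cost, in units of $R$, thus requires only $\delta=1/\operatorname{polylog}M$. The exponents of Theorem 2 are unchanged.

## 5 Conclusion

For a Gaussian source, decreasing entropic regularization yields a solver that is faster by a power of $M$ than those which process samples one at a time. The regularization turns the assignment of a sumset into matrix multiplication, and its decrease makes this usable for unregularized OT.

The result is a complexity bound, and we have not tested it numerically. Its constants and its powers of $1/\delta$ are large, and SAND uses more memory than DRAG. It also requires a known source with a moderate density bound $\kappa$, which excludes the uniform measure on a high-dimensional cube. We leave open whether other log-concave sources admit subquadratic solvers, and whether the Gaussian case can be solved in time $dM^{1+o(1)}$.

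## A Proofs

We use three classical facts.

- **Hypercontractivity** [29]. Let $P_\varrho f(x)=\int f(\varrho x+\sqrt{1-\varrho^2}\,z)\,d\gamma(z)$, with $\varrho\in[0,1]$. For $q>1$, $\|P_\varrho f\|_{L^q(\gamma)}\le\|f\|_{L^{1+\varrho^2(q-1)}(\gamma)}$.
- **The von Bahr–Esseen inequality** [30]. For independent centered variables $Y_i$ and $q\in[1,2]$, $\mathbb E|\sum_iY_i|^q\le2\sum_i\mathbb E|Y_i|^q$.
- **Gaussian bounds.** A standard normal variable $Z$ satisfies $\mathbb P(|Z|\ge t)\le e^{-t^2/2}$. The maximum of $n$ centered Gaussian variables of variance at most $\sigma^2$ has mean at most $\sigma\sqrt{2\ln n}$.

### A.1 Proof of Theorem 1: Entropic OT

**Accuracy of the estimates.** Algorithm 1 asks for at most $T=S(1+\lfloor\zeta^{-2}\ln M\rfloor)=\tilde{\mathcal O}(\delta^{-2})$ estimates. Apply Proposition 3 with $p=\zeta/(48\kappa)$. By Markov's inequality, (3) has error at most $\zeta/3$ with probability at least $3/4$.

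As in [31], we compute $\mathcal O(\ln(T/\delta))$ independent copies, and return one that is within $2\zeta/3$ of more than half of the copies. If there is none, we return any copy. By Hoeffding's inequality, more than half of the copies have error at most $\zeta/3$, except with probability $\delta/T$. In that case a suitable copy exists, and every suitable copy has error at most $\zeta$.

Each call uses fresh randomness. Hence, with probability at least $1-\delta$, all estimates have error at most $\zeta$. We work on this event.

Let $\delta_i=\delta/2+4i\zeta$. We show by induction that, after $i$ stages, the gradient at the current temperature has $\ell_1$ norm at most $\delta_i$.

**Initialization.** At the start, $\chi^\tau_j(x,\mathbf g)\propto w_je^{v_j}$, where $v_j=\langle x,y_j-y_1\rangle/\tau$. Consider the path of laws proportional to $w_je^{tv_j}$, for $t\in[0,1]$. The $\ell_1$ norm of its derivative is the mean absolute deviation of $\mathbf v$ under the current law, which is at most $\|\mathbf v\|_\infty$. Therefore

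$$\|\mathbf m_\tau(\mathbf g)-\mathbf w\|_1\le\frac\kappa\tau\int\max_j|\langle x,y_j-y_1\rangle|\,d\gamma(x)\le\frac{\kappa R\sqrt{2\ln(2M)}}\tau\le\frac\delta2 .$$

**Induction.** Let stage $i$ start from $\mathbf g^0$ and run at temperature $\tau$, so that $\|\nabla H_{2\tau}(\mathbf g^0)\|_1\le\delta_i$. Differentiating the semi-dual gives

$$\mathbf h^\top\nabla^2H_\tau\,\mathbf h=\frac1\tau\int\operatorname{Var}_{\chi^\tau}(\mathbf h)\,d\mu\le\frac{\|\mathbf h\|_\infty^2}\tau,\qquad H_\tau\le H_{2\tau}\le H_\tau+\tau\ln M .$$

The second relation holds because $\partial_\tau H_\tau$ is the mean entropy of $\chi^\tau$.

Whenever an update is made, $\langle\nabla H_\tau(\mathbf g),\operatorname{sign}(\hat{\mathbf m}-\mathbf w)\rangle\ge\|\hat{\mathbf m}-\mathbf w\|_1-\zeta>\delta_i+2\zeta$. After $t$ updates, the Hessian bound gives

$$H_\tau(\mathbf g^t)\le H_\tau(\mathbf g^0)-t\zeta\tau\big(\delta_i+\tfrac32\zeta\big).$$

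On the other hand, $\|\mathbf g^t-\mathbf g^0\|_\infty\le t\zeta\tau$, and the convexity of $H_{2\tau}$ gives

$$H_\tau(\mathbf g^t)\ge H_{2\tau}(\mathbf g^0)-t\zeta\tau\delta_i-\tau\ln M\ge H_\tau(\mathbf g^0)-t\zeta\tau\delta_i-\tau\ln M .$$

Thus $t\le\frac23\zeta^{-2}\ln M$, and the stage ends through the test of Step 2. At that point, $\|\nabla H_\tau(\mathbf g)\|_1\le\delta_i+4\zeta=\delta_{i+1}$.

After $S$ stages, $\tau=\varepsilon$ and $\delta_S=\delta$. The running times follow from Proposition 3, since there are $\tilde{\mathcal O}(\delta^{-2})$ calls, all temperatures are at least $\varepsilon$, and $1/p=\tilde{\mathcal O}(\kappa/\delta)$. ∎

### A.2 Proof of Theorem 2: Unregularized OT

Fix any $\mathbf g$ and let $k=\ln(8M/\delta)$. Let $X\sim\mu$, let $J_0$ be the almost surely unique maximizer of the score at $X$, and draw $J\sim\chi^\varepsilon(X,\mathbf g)$.

By (1), $J$ is a $k\varepsilon$-maximizer in $[M]$, except with probability $\delta/8$. If it is one and $J\neq J_0$, then there are two $k\varepsilon$-maximizers at distance at least $\Delta$. By Lemma 2 and $\mu\le\kappa\gamma$, this has probability at most

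$$4\pi\sqrt2\,\kappa k^{3/2}\varepsilon R/\Delta^2\le\delta/8 .$$

Hence $\|\mathbf m_\varepsilon(\mathbf g)-\mathbf m_0(\mathbf g)\|_1\le2\,\mathbb P(J\ne J_0)\le\delta/2$ for every $\mathbf g$. It remains to apply Theorem 1, with $R/\varepsilon=\tilde{\mathcal O}(\kappa\Phi^2/\delta)$. ∎

### A.3 Proof of Theorem 3: Cost and map estimation

Normalize $\max_jg_j=\max_jg_j^*=0$, and let $\mathbf h=\mathbf g-\mathbf g^*$. For $X\sim\mu$, let $J$ and $J^*$ maximize the scores of $\mathbf g$ and $\mathbf g^*$ respectively. Then

$$0\le s_{J^*}(X,\mathbf g^*)-s_J(X,\mathbf g^*)\le h_J-h_{J^*}. \tag{4}$$

The laws of $J$ and $J^*$ are within $\delta/2$ in total variation. Since $h_J\ge h_{J^*}$, every $t\in\mathbb R$ satisfies

$$\mathbb P(h_{J^*}\le t<h_J)=\mathbb P(h_J>t)-\mathbb P(h_{J^*}>t)\le\delta/2. \tag{5}$$

Let $E$ be the event that $\langle X,y_i-y_j\rangle<R\lambda$ for all $i,j$. Then $\mathbb P(E^c)\le\kappa M^2e^{-\lambda^2/2}=\delta/2$. On $E$, comparing with an index of potential zero gives $g_J>-R\lambda$ and $g^*_{J^*}>-R\lambda$. Hence $h_J>-R\lambda$ and $h_{J^*}<R\lambda$.

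**The map.** Let $\tau>0$. If $E$ holds and $h_J-h_{J^*}>\tau$, then $[h_{J^*},h_J)$ contains a multiple of $\tau$ that lies in $[-R\lambda-\tau,R\lambda+\tau]$. There are at most $2R\lambda/\tau+3$ such multiples, so (5) gives

$$\mathbb P(h_J-h_{J^*}>\tau)\le2\delta+\delta R\lambda/\tau .$$

If instead $h_J-h_{J^*}\le\tau$, then (4) shows that $J$ and $J^*$ are both $\tau$-maximizers for $\mathbf g^*$. Applying Lemma 2 and choosing $\tau=\rho\sqrt{\delta/(4\pi\kappa)}$, we get

$$\mathbb P(\|y_J-y_{J^*}\|\ge\rho)\le2\delta+\frac{\delta R\lambda}\tau+\frac{4\pi\kappa\tau R\lambda}{\rho^2}=2\delta+\frac{4R\lambda\sqrt{\pi\kappa\delta}}\rho .$$

Integrating against $2\rho\,d\rho$ on $[0,R]$ gives $2\delta R^2+8R^2\lambda\sqrt{\pi\kappa\delta}\le17R^2\lambda\sqrt{\kappa\delta}$.

**The cost.** On $E$, clipping does not change the maximizer, so $\|\mathbf m_0(\mathbf g')-\mathbf w\|_1\le2\delta$. If $g_i^*=0$, then for every $j$,

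$$w_j\le\mathbb P(\langle X,y_j-y_i\rangle\ge-g_j^*)\le\kappa e^{-(g_j^*)^2/(2R^2)} .$$

The coordinates of $\mathbf g'-\mathbf g^*$ therefore lie in an interval of length $R\lambda+R\sqrt{2\ln(\kappa/\min_jw_j)}$. By convexity, $H_0(\mathbf g')-H_0(\mathbf g^*)\le\langle\mathbf m_0(\mathbf g')-\mathbf w,\mathbf g'-\mathbf g^*\rangle$. The first vector sums to zero, so this is at most $\delta$ times that length. ∎

### A.4 Proof of Proposition 2: Annealed labelling

Different pairs use independent draws, which gives the conditional independence. Fix $(a,b)$ and let $X=A_a+B_b\sim\gamma$. Note that $M^2e^{-k}\le M^22^{-k}\le u$, that $2\ln M\le k$, and that $W_\ell\le k\rho_\ell/u$ for all $\ell\ge0$.

**Step 1: the partitions.** Let $\ell\ge1$. Two points at distance more than $2W_\ell$ can share a key coordinate only if a standard normal variable is smaller than $1/2$ in absolute value. This has probability less than $1/2$. A union bound over pairs gives

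$$\mathbb P(\text{some bucket of }\mathcal P_\ell\text{ has diameter}>2W_\ell)\le M^22^{-k}\le u. \tag{6}$$

This also holds, trivially, for $\ell=0$.

Given $\theta_t$, the $t$-th coordinate separates $i$ and $j$ with probability at most $|\langle\theta_t,y_i-y_j\rangle|/W_\ell$. For a fixed pair with $\|y_i-y_j\|\le\rho_\ell$, it follows that

$$\mathbb P(\mathcal P_\ell\text{ separates }i\text{ and }j)\le k\rho_\ell/W_\ell=u. \tag{7}$$

**Step 2: the algorithm with exact Gibbs draws.** Let $C$ be the bucket at which the algorithm stops. Its output is a draw from $\chi^\varepsilon(X,\mathbf g)$ conditioned on $C$. The $\ell_1$ distance between this law and $\chi^\varepsilon(X,\mathbf g)$ is twice the mass outside $C$.

For the analysis, draw $J\sim\chi^\varepsilon(X,\mathbf g)$, independently of everything else given $X$. The expected $\ell_1$ error is then at most $2\,\mathbb P(J\notin C)$. If $Q=\infty$, then $C=[M]$ and this is zero, so assume that $Q$ is finite.

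By (1), $J$ is a $k\varepsilon$-maximizer in $[M]$, except with probability $u$. Suppose that it is one, and that $J\notin C$. Then there is a level $\ell<L$ at which $C_\ell$ is heavy, $\varepsilon_\ell=\rho_\ell/Q>\varepsilon$, $J\in C_\ell$ and $J\notin C_{\ell+1}$. In particular, $J$ is a $k\varepsilon_\ell$-maximizer in $C_\ell$. One of the following four events must occur.

1. Some bucket of $\mathcal P_\ell$ has diameter more than $2W_\ell$.
2. The draw $j_\ell$ is not a $k\varepsilon_\ell$-maximizer in $C_\ell$.
3. Some heavy bucket of $\mathcal P_\ell$ of diameter at most $2W_\ell$ has two $k\varepsilon_\ell$-maximizers at distance at least $\rho_{\ell+1}$.
4. We have $\|y_{j_\ell}-y_J\|<\rho_{\ell+1}$, but $\mathcal P_{\ell+1}$ separates $j_\ell$ and $J$.

Events 1 and 2 each have probability at most $u$, by (6) and (1). So does event 4, by (7), because $\mathcal P_{\ell+1}$ is independent of $J$ and of the run up to the draw of $j_\ell$.

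For event 3, condition on $\mathcal P_\ell$, which is independent of $X$ and has at most $K$ heavy buckets. Lemma 2, applied to each of them, bounds the probability by

$$K\cdot\frac{4\pi\cdot k\varepsilon_\ell\cdot2W_\ell\sqrt k}{(\rho_\ell/2)^2}\le\frac{32\pi Kk^{5/2}}{uQ}\le u .$$

Summing over the levels gives $\mathbb P(J\notin C)\le u+4uL$.

**Step 3: the draws in heavy buckets.** For each heavy bucket $C\in\mathcal P_\ell$, choose $i\in C$ that maximizes $g_i$. Let $\Xi=2W_\ell\sqrt k$. For $j\in C$, set

$$U_{aj}=\langle A_a,y_j-y_i\rangle,\qquad V_{jb}=\langle B_b,y_j-y_i\rangle+g_j-g_i .$$

The Gibbs weights are proportional to $v_j=e^{(U_{aj}+V_{jb})/\varepsilon_\ell}$, and $v_i=1$. Let $U'$ be $U$ clipped to $[-\Xi,\Xi]$, and let $V'$ be $V$ clipped to $[-\Xi-k\varepsilon_\ell,\Xi]$. Define the integers

$$\tilde U_{aj}=\Big\lceil u^{-1}e^{(U'_{aj}+\Xi)/\varepsilon_\ell}\Big\rceil,\qquad\tilde V_{jb}=\Big\lceil u^{-1}e^{k+(V'_{jb}+\Xi)/\varepsilon_\ell}\Big\rceil .$$

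They have $\beta=\mathcal O(k+\Xi/\varepsilon_\ell)$ bits.

Cut $C$ into $\lceil|C|/N\rceil$ blocks of at most $N$ indices. For each block, one matrix product gives the sum of $\tilde U_{aj}\tilde V_{jb}$ over the block, for all $(a,b)$. A pair whose current bucket is $C$ draws a block proportionally to these sums. It then draws an index of that block proportionally to $\tilde U_{aj}\tilde V_{jb}$.

We compare this with an exact draw. Except with probability $M^2e^{-k}\le u$, the fixed pair $(a,b)$ satisfies

$$|\langle A_a,y_j-y_{j'}\rangle|\vee|\langle B_b,y_j-y_{j'}\rangle|\le\sqrt k\,\|y_j-y_{j'}\|\quad\text{for all }j,j' .$$

Assume this, and that $\operatorname{diam}(C)\le2W_\ell$. Then only the lower clipping of $V$ can be active, and it raises a weight to at most $e^{-k}$. Each rounding multiplies an entry by a factor in $[1,1+u]$. Up to a common factor, the weights $\tilde v_j$ that we use therefore satisfy

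$$\tilde v_j\ge v_j,\qquad\sum_j\tilde v_j\le(1+u)^2\Big(\sum_jv_j+u\Big)\le(1+u)^3\sum_jv_j .$$

The two draws are thus within $1-(1+u)^{-3}\le3u$ in total variation.

Couple the exact and rounded algorithms level by level. Using (6), they differ with probability at most $u+4u(L+1)$. Together with Step 2, this gives

$$\mathbb E\|\pi_{ab}-\chi^\varepsilon(X,\mathbf g)\|_1\le2(6u+8uL)\le28uL\le p .$$

**Step 4: running time.** At each of the at most $L+1$ levels, the costs are as follows.

- Building the partition takes time $\tilde{\mathcal O}(dM)$.
- The heavy buckets have at most $M/N+K\le2M/N$ blocks in total. Forming and multiplying their matrices takes time $\tilde{\mathcal O}(\beta MN^{\omega-1})$.
- The draws in heavy buckets take time $\tilde{\mathcal O}(\beta N^2(M/N+N))=\tilde{\mathcal O}(\beta MN)$, since $N^2\le M$.
- The scans of light buckets take time $\mathcal O(N^2M/K)=\mathcal O(MN^{(1+\omega)/2})$.

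For finite $Q$, we have $\Xi/\varepsilon_\ell\le2k^{3/2}Q/u$. Hence $\beta=\tilde{\mathcal O}(Kp^{-3})$, and $\beta MN^{\omega-1}=\tilde{\mathcal O}(p^{-3}MN^{(1+\omega)/2})$. For $Q=\infty$, the only bucket is $[M]$, which is heavy, and $\beta=\tilde{\mathcal O}(1+R/\varepsilon)$. These are the two terms of the minimum. ∎

### A.5 Proof of Proposition 3: The gradient estimate

**Error of the design.** Apply Lemma 1 to $f_j=\varphi\,\chi_j^\varepsilon(\cdot,\mathbf g)/\kappa$.

For design (a), take $q=1+1/r$. Then $1-1/q_i\le i/r^2$, and the bound is at most

$$\big(1+4D^{-1/(r+1)}M^{1/r^2}\big)^r-1\le(1+p/r)^r-1\le2p .$$

For design (b), take $q=2$. Since $D\ge M^{1/3}/2$, the bound for one sumset is

$$8D^{-1/2}M^{1/3}+16D^{-1}M^{1/2}\le44M^{1/6}.$$

The errors of different sumsets are independent and centered. Averaging divides each $L^2$ norm by the square root of the number of sumsets, which again gives at most $2p$.

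In both cases the number of points satisfies $n\ge M/p^2$, and

$$\mathbb E\Big\|\frac1n\sum_x\varphi(x)\chi^\varepsilon(x,\mathbf g)-\mathbf m_\varepsilon(\mathbf g)\Big\|_1\le2\kappa p .$$

**Error of the labels.** By Proposition 2, replacing $\chi^\varepsilon(x,\mathbf g)$ by the conditional law $\pi_x$ of the label adds at most $\kappa p$. Given the design and the partitions, the labels are independent, so the conditional variances of the $\hat m_j$ sum to at most $\kappa^2/n$. By Cauchy–Schwarz, drawing the labels adds at most $\kappa\sqrt{M/n}\le\kappa p$. The total error is at most $4\kappa p$.

**Time for design (a).** We have $n=D^r=\mathcal O(M^{1+1/r}p^{-r(r+1)})$, so there are $\mathcal O(M^{1/r}p^{-r(r+1)})$ tiles. The products $\langle G_{t,i},y_j\rangle$ are computed once, in time $\mathcal O(rDdM)=\mathcal O(dM^{1+2/r}p^{-r-1})$. The inner products needed by one tile then cost $\mathcal O(rNM)$ additions. Forming the points and evaluating $\varphi$ costs $\mathcal O(nrd)$. Proposition 2 with $N=\lfloor\sqrt M\rfloor$, multiplied by the number of tiles, gives the bound.

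**Time for design (b).** There are $\mathcal O(M^{1/3}p^{-2})$ sumsets. Each needs $\mathcal O(dM^{4/3})$ operations for its inner products and density evaluations. By Proposition 2, labelling it takes time

$$\tilde{\mathcal O}\Big(dM+\min\big\{p^{-3}M^{\frac{7+\omega}6},\,(1+R/\varepsilon)M^{\frac{2+\omega}3}\big\}\Big).$$

Multiplying by the number of sumsets gives the bound. ∎

### A.6 Proof of Proposition 1: Number of source points

Cut $\mathbb R$ into $M/4$ intervals of Gaussian mass $4/M$, grouped into $M/8$ pairs. On each pair, let $\varphi$ take the values $(\frac32,\frac12)$ or $(\frac12,\frac32)$, according to an independent fair coin.

Every pair has $\mu$-mass $8/M$, so a sample or a density evaluation can be simulated by revealing one coin. At least $M/16$ coins are never revealed. Any guess of all the coins therefore makes at least $M/32$ mistakes on average.

The Laguerre cells of $\hat{\mathbf g}$ are intervals. For the first interval $I$ of each pair, guess $\mu(I)=6/M$ if at least six cells meet $I$ in positive measure, and guess $\mu(I)=2/M$ otherwise. A mistake can occur in two ways.

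- We have $\mu(I)=6/M$, and at most five cells meet $I$. Then $\sum_j(\mu(\mathbb L_j\cap I)-1/M)_+\ge1/M$.
- We have $\mu(I)=2/M$, and at least six cells meet $I$. Then four cells lie inside $I$, and their total deficit is at least $2/M$.

The excesses add up over the intervals, because $t\mapsto(t-1/M)_+$ is superadditive on $[0,\infty)$. The deficits concern distinct cells. Hence $\|\mathbf m_0(\hat{\mathbf g})-\mathbf w\|_1$ is at least $1/M$ times the number of mistakes. Its expectation is thus at least $1/32$ on average over the coins, and so for some value of the coins. ∎

### A.7 Proof of Lemma 1: Sumsets measure small cells

Fix $f=f_j$ and let $m_j=\int f_j\,d\gamma$. Let $G_1,\dots,G_r\sim\gamma$ be independent, let $F=f(r^{-1/2}\sum_tG_t)$, and let $\mathbb E_t$ denote integration over $G_t$. Hoeffding's decomposition reads

$$F=\sum_{I\subset[r]}F_I,\qquad F_I=\prod_{t\in I}(\mathrm{Id}-\mathbb E_t)\prod_{t\notin I}\mathbb E_t\,F .$$

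Here $F_\emptyset=m_j$. The term $F_I$ depends only on $(G_t)_{t\in I}$, and it is centered in each of these variables.

Let $|I|=i\ge1$. The variable $\prod_{t\notin I}\mathbb E_tF$ is $P_{\sqrt{i/r}}f$ evaluated at the standard Gaussian vector $i^{-1/2}\sum_{t\in I}G_t$. Each $\mathrm{Id}-\mathbb E_t$ has norm at most $2$ on $L^q$. By hypercontractivity and $0\le f\le1$,

$$\|F_I\|_{L^q}\le2^i\|f\|_{L^{q_i}(\gamma)}\le2^im_j^{1/q_i}.$$

The error of the sumset is

$$D^{-r}\sum_zf(x_z)-m_j=\sum_{I\ne\emptyset}D^{-|I|}Y_I,\qquad Y_I=\sum_{z\in[D]^I}F_I\big((G_{t,z_t})_{t\in I}\big).$$

Fix $t\in I$, and condition on all the vectors $G_{t',\cdot}$ with $t'\neq t$. Then $Y_I$ is a sum of $D$ independent, identically distributed centered terms, indexed by $z_t$. By the von Bahr–Esseen inequality, $\mathbb E|Y_I|^q$ is at most $2D$ times the same moment for the sum with $z_t$ frozen at $1$. Repeating this for each $t\in I$ gives $\mathbb E|Y_I|^q\le(2D)^i\,\mathbb E|F_I|^q$. Therefore

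$$\|D^{-i}Y_I\|_{L^q}\le\big(4D^{\frac1q-1}\big)^im_j^{1/q_i}.$$

Since $\sum_jm_j\le1$, concavity gives $\sum_jm_j^{1/q_i}\le M^{1-1/q_i}$. Summing over $I$ and $j$ concludes the proof. ∎

### A.8 Proof of Lemma 2: Nearly optimal targets are close

Let $F(x)=\max_{j\in C}s_j(x,\mathbf g)$. Let $\mathcal B$ be the set of points at which there are two $\tau$-maximizers at distance at least $\rho$. Let $Z\sim\gamma$ be independent of $X$, and set $\sigma=2\sqrt{2\pi}\,\tau/\rho$.

By convexity, $\mathbb EF(x+\sigma Z)\ge F(x)$ for every $x$. If $x\in\mathcal B$, with witnesses $i$ and $j$, then

$$\mathbb EF(x+\sigma Z)\ge F(x)-\tau+\sigma\,\mathbb E\big[\langle Z,y_i\rangle\vee\langle Z,y_j\rangle\big]=F(x)-\tau+\frac{\sigma\|y_i-y_j\|}{\sqrt{2\pi}}\ge F(x)+\tau .$$

The vector $X+\sigma Z$ has the law of $\sqrt{1+\sigma^2}\,X$. Hence

$$\tau\,\gamma(\mathcal B)\le\mathbb E\big[F(\sqrt{1+\sigma^2}\,X)-F(X)\big]\le\big(\sqrt{1+\sigma^2}-1\big)\,\mathbb E\max_{j\in C}\langle X,y_j\rangle .$$

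Subtracting a fixed target of $C$ from all the $y_j$ does not change the last expectation, so it is at most $\operatorname{diam}(C)\sqrt{2\ln M}$. Finally, $\sqrt{1+\sigma^2}-1\le\sigma^2/2=4\pi\tau^2/\rho^2$, and dividing by $\tau$ gives the claim. ∎
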